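# The Resolution of MMD Flow with Signed Interventional Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Interventional MMD Flow transports particles toward a doubly robust kernel embedding whose weights may be negative and need not sum to one. Such a target can lie at a positive distance $\Delta$ from every probability law. We ask what this gap does to the samples. For the Gaussian kernel and bounded outcomes, the optimal particle law acquires a transport error of exact order $\log\log(1/\Delta)/\log(1/\Delta)$. The noiseless particle scheme beats this order for at most $\Delta^{-2-o(1)}$ time, whatever its initialization and particle count, and the exponent is optimal. Even with a known propensity score, the optimal law has, with probability approaching one half, error of order $\log\log n/\log n$ for the ridge-based target and $1/\log n$ for a polynomially small misspecification. With both nuisances exact, its error is $n^{-1/(d+1)}$ on a ball and $n^{-1/(2d)}$ on a cube, up to logarithms. In that case the energy kernel retains the rate of the data.

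## 1 Introduction

Doubly robust estimators correct an outcome model by adding weighted residuals. For an entire distribution, the result is a signed measure. A sampler has to turn this measure into a probability law, and the choice of conversion can affect the samples.

Interventional MMD Flow (Bozkurt et al., 2026) performs the conversion by minimizing maximum mean discrepancy (MMD). Its authors note that the objective need not reach zero. Under a gradient-dominance condition, they bound the MMD error after polylogarithmically many steps. In that analysis the infeasibility of the target is harmless, since it is no larger than the estimation error.

We ask whether it is also harmless in transport distance, the type of criterion on which the sampler is evaluated. For the Gaussian kernel it is not. An infeasible target keeps the MMD witness away from zero. The witness then behaves like a polynomial of limited degree, and particles can rest only at its critical points. A defect in one corner of the outcome space therefore limits the resolution of the sample over the bulk of the distribution.

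We make four contributions: (i) we prove a Łojasiewicz inequality for signed targets that holds for atomic particle laws; (ii) we deduce the transport error of every stationary law up to constants, and bound the time for which the particle scheme can do better; (iii) we determine the resulting statistical rates, which for exact nuisances are governed by a Christoffel function; and (iv) we show that the loss with exact nuisances disappears for the energy kernel.

Section 2 sets up the problem, Section 3 treats a fixed signed target, and Section 4 gives the statistical consequences. Appendix A discusses related work, and Appendices B and C contain the proofs.

## 2 Problem Statement

**Signed targets.** Let $k(z,z')=e^{-|z-z'|^2/2}$ on $\mathbb R^d$, with RKHS $\mathcal H$ and feature map $\varphi$. Other fixed bandwidths follow by rescaling. For a finite signed measure $\sigma$, write $\mu_\sigma=\int\varphi\,d\sigma$. Let $Q^\pi$ be the interventional law, $K$ its support, and $\nu$ a signed estimate of it. Let $B_L$ be the closed ball of radius $L$ about the origin.

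**Assumption 2.1 (Bounded target).** For some $L\ge1$:

1. $K\subset B_L$, and $Q^\pi$ has a Lebesgue density bounded by $L$.
2. $\nu$ is supported in $B_L$, $|\nu|(\mathbb R^d)\le L$, and $\nu(\mathbb R^d)\ge1$.

The last condition includes normalized targets. For a probability law $Q$, define the witness, residual and dissipation by
$$f_Q=\mu_Q-\mu_\nu,\qquad \varepsilon(Q)=\|f_Q\|_{\mathcal H},\qquad \mathcal I(Q)=\int|\nabla f_Q|^2\,dQ.$$
We call $Q$ *stationary* if $\mathcal I(Q)=0$. The *feasibility gap* is $\Delta=\inf_Q\varepsilon(Q)$.

**Particle scheme.** Let $Q^{(r)}$ be the empirical law of $M$ particles at iteration $r$. The update of Bozkurt et al. is
$$Z_j^{(r+1)}=Z_j^{(r)}-\tau\nabla f_{Q^{(r)}}\bigl(Z_j^{(r)}+\beta_rU_j^{(r)}\bigr),\tag{1}$$
with deterministic $\beta_r\ge0$ and independent standard Gaussian vectors $U_j^{(r)}$.

**Sampling error.** We use the bounded-Lipschitz norm
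$$\|\sigma\|_{\rm BL}=\sup\Bigl\{\int g\,d\sigma:\ |g|\le1,\ \operatorname{Lip}(g)\le1\Bigr\}.$$
For two probability laws it is at most the Wasserstein distance $W_1$, and on a bounded set the two are equivalent. Our lower bounds therefore hold for $W_1$ as well.

Define
$$N(\varepsilon)=\min\{j\ge1:j!\ge1/\varepsilon\},\qquad\omega(\varepsilon)=1/N(\varepsilon),\qquad\omega(0)=0.$$
The function $\omega$ is nondecreasing. As $\varepsilon\to0$,
$$\omega(\varepsilon)\sim\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)},\qquad C^{N(\varepsilon)}=\varepsilon^{-o(1)}\quad\text{for each fixed }C.$$

## 3 MMD Flow with a Signed Target

Assumption 2.1 holds throughout this section. All constants depend only on $d$ and $L$.

### 3.1 Dissipation near the interventional law

**Theorem 3.1 (Gradient inequality).** There are $c_0>0$ and $C\ge1$ such that every probability law $Q$ with $\varepsilon=\varepsilon(Q)>0$ satisfies
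$$\|Q-Q^\pi\|_{\rm BL}\le c_0\,\omega(\varepsilon)\quad\Longrightarrow\quad\mathcal I(Q)\ge C^{-N(\varepsilon)}\varepsilon^4.$$

When $\Delta>0$, the objective thus keeps falling at a definite speed as long as the particles resemble $Q^\pi$. Since the objective is bounded below, the resemblance cannot last.

### 3.2 Stationary laws

**Theorem 3.2 (Exact resolution).** Every stationary law $Q$ satisfies
$$\|Q-Q^\pi\|_{\rm BL}\asymp\omega(\varepsilon(Q))+\|\nu-Q^\pi\|_{\rm BL}.$$
With probability at least $1/2$, a draw from $Q^\pi$ lies at distance at least $c_0\,\omega(\Delta)$ from the support of $Q$. Moreover, $\varepsilon(\cdot)$ has a unique minimizer $Q^\star$, which is stationary. Hence
$$\|Q^\star-Q^\pi\|_{\rm BL}\asymp\omega(\Delta)+\|\nu-Q^\pi\|_{\rm BL}.\tag{2}$$

The second term in (2) is the error of the estimate supplied to the sampler. The first is added by the sampler. Since $\varepsilon(Q)\ge\Delta$, no stationary law improves on $Q^\star$ by more than a constant factor.

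### 3.3 Particle dynamics

The next result does not require the iterates to converge.

**Theorem 3.3 (Time spent near the interventional law).** Suppose $\Delta>0$ and $0<\tau\le1/(2L+3)$. For every $M$, every initialization and every $R$, scheme (1) satisfies
$$\mathbb E\,\#\bigl\{r<R:\|Q^{(r)}-Q^\pi\|_{\rm BL}\le c_0\,\omega(\Delta)\bigr\}\le\frac{C^{N(\Delta)}}{\Delta^2}\Bigl(\frac1\tau+\sum_{r<R}\beta_r^2\Bigr).$$

Without noise, at most $\Delta^{-2-o(1)}/\tau$ iterates are ever this accurate. For any schedule with $\beta_r\to0$, their expected proportion tends to zero.

## 4 Statistical Consequences

### 4.1 Resolution of doubly robust targets

We take a setting favourable to estimation. The observations $(X_i,A_i,Z_i)$, $i\le n$, are i.i.d., the treatment is binary, and the intervention sets $A=1$. The propensity $e(x)\in[e_0,1-e_0]$ is known, with $e_0>0$, so the doubly robust product remainder is zero.

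Let $G_0(\cdot\mid x)$ be the law of $Z$ given $A=1$ and $X=x$. Under the usual identification conditions, $Q^\pi=\mathbb E\,G_0(\cdot\mid X)$. For an outcome model $G$, the orthogonal score of Bozkurt et al. gives the embedding of
$$\nu_n=\frac1n\sum_{i=1}^n\bigl\{w_i\delta_{Z_i}+(1-w_i)G(\cdot\mid X_i)\bigr\},\qquad w_i=\frac{A_i}{e(X_i)}.\tag{3}$$
We impose Assumption 2.1(1), with $L\ge2/e_0$.

For polynomials $p$ of total degree at most $D$, set
$$\Lambda(D)=\sup_{p\ne0}\frac{\sup_Kp^2}{\int p^2\,dQ^\pi}.$$
This is the maximum over $K$ of the reciprocal Christoffel function. Fix any $a>0$, put $\lambda_n=n^{-a}$, and consider three cases.

- **(a) Ridge target.** $X$ takes finitely many values, and
$$G(\cdot\mid x)=\frac{1}{n_x+n\lambda_n}\sum_{i:A_i=1,X_i=x}\delta_{Z_i},$$
where $n_x$ counts the terms of the sum. This is the estimator of Bozkurt et al. with Kronecker input kernels. It is also their Nyström estimator once every cell contains a landmark. We include in this case $G=0$, their inverse-probability variant, for which $X$ is arbitrary.
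- **(b) Slight misspecification.** $G=(1-\lambda_n)G_0+\lambda_nG_1$, where $G_1$ is a fixed probability law on $B_L$ with $G_1(K)<1$.
- **(c) Exact nuisances.** $G=G_0$, where $G_0(dz\mid x)=g_0(z\mid x)Q^\pi(dz)$ with $g_0\le L$, and $\Lambda(D)\asymp D^\kappa$.

In (c), necessarily $\kappa\ge d+1$. A density bounded above and below gives $\kappa=d+1$ on a ball and $\kappa=2d$ on a cube (Ditzian and Prymak, 2016, Theorems 4.1, 4.2 and 4.4). The density proportional to $(1-z^2)^b$ on $[-1,1]$, with $b\ge0$, gives $\kappa=2b+2$ (Szegő, 1975, §§4.3 and 7.32).

Write $\rho_n=n^{-1/\max(d,2)}\log n$. In this section, constants may depend on the model but not on $n$.

**Theorem 4.1 (Sampling rates).** In all three cases,
$$\|\mu_{\nu_n}-\mu_{Q^\pi}\|_{\mathcal H}=O_p(n^{-1/2}),\qquad\|\nu_n-Q^\pi\|_{\rm BL}=O_p(\rho_n).\tag{4}$$
There are events $E_n$ with $\Pr(E_n)\to1/2$ on which $\nu_n$ satisfies Assumption 2.1 and the minimizer $Q_n^\star$ has the following error.

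| Target | $\lVert Q_n^\star-Q^\pi\rVert_{\rm BL}$ |
|---|---|
| (a) Ridge | $\asymp\log\log n/\log n$ |
| (b) Slight misspecification | $\asymp1/\log n$ |
| (c) Exact nuisances | between $n^{-1/\kappa}(\log n)^{-2}$ and $n^{-1/\kappa}(\log n)^2$ |

On $E_n$, the lower bounds hold for every stationary law.

The targets in (b) and (c) have mass exactly one, so normalization does not help. Case (b) allows a misspecification of size $n^{-100}$. In case (c) the loss relative to $\rho_n$ is polynomial for every $d\ge2$. None of this is visible in MMD, where $Q_n^\star$ remains root-$n$ accurate.

The probability $1/2$ cannot be raised in general. If $G_0(\cdot\mid x)=Q^\pi$ in case (c), then $\nu_n$ is a probability law whenever $\bar w=n^{-1}\sum_iw_i\le1$.

### 4.2 When the samples deteriorate

**Corollary 4.2 (Sharp time scale).** Take $G=0$, $\beta_r=0$, and a fixed $\tau$ as in Theorem 3.3. Initialize (1) with $M=n$ independent draws from $Q^\pi$ itself.

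1. For every $\vartheta\in(0,1)$,
$$\max_{r\le n^{1-\vartheta}}\|Q^{(r)}-Q^\pi\|_{\rm BL}=O_p(\rho_n+n^{-\vartheta/2}).$$
2. On $E_n$ we have $\Delta=n^{-1/2+o(1)}$, and all but $n^{1+o(1)}$ iterates have error at least $c\log\log n/\log n$.

The flow therefore degrades an exact sample, and the exponent $2$ in Theorem 3.3 cannot be lowered.

### 4.3 The energy kernel

For a signed measure of mass zero with finite first moment, let
$$\mathcal E(\sigma)=-\iint|z-z'|\,d\sigma(z)\,d\sigma(z').$$
Up to an additive constant, $\mathcal E(Q-\nu_n)$ is the Riesz objective in the experiments of Bozkurt et al.

**Proposition 4.3 (No polynomial loss).** In case (c), let $\widetilde Q_n$ be any probability law with finite first moment such that $\mathcal E(\widetilde Q_n-\nu_n)\le2\inf_Q\mathcal E(Q-\nu_n)$. Then
$$\|\widetilde Q_n-Q^\pi\|_{\rm BL}=O_p(\rho_n).$$

So the loss in case (c) is caused by the kernel, and is not forced by the requirement that the output be a probability law.

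## 5 Conclusion

For the Gaussian kernel, the feasibility gap determines the best resolution at which MMD flow can come to rest. For doubly robust targets this resolution can be far coarser than that of the data, even with exact nuisances, and more particles do not improve it.

The results are asymptotic at a fixed bandwidth and concern bounded outcomes. They do not cover targets of mass below one or the inverse multiquadric kernel. In cases (b) and (c), the time bound of Theorem 3.3 is superpolynomial in $n$, so those rates describe the limit of optimization. We do not claim that either flow reaches its global minimizer. The MMD guarantees of Bozkurt et al. are unaffected.

## Appendix A Discussion of Related Work

**MMD particle transport.** Arbel et al. (2019) obtain a gradient inequality with the same fourth power as Theorem 3.1, assuming a bounded weighted negative Sobolev distance to the target. That distance is infinite from a finite particle law to a continuous target. Theorem 3.1 applies to such laws, at the price of a subpolynomial factor. Chen et al. (2025) and Logarajah et al. (2026) study stationary particles for probability targets. Chizat et al. (2026) and Rosenzweig et al. (2026) study Riesz flows. Fornasier et al. (2026) allow nonnegative targets of arbitrary mass for power kernels.

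The closest work is Bozkurt et al. (2026), which allows signed targets and gives upper bounds in MMD. Our one-step estimate (10) follows their descent calculation, which builds on Chen et al. We know of no published transport lower bound for a signed target.

**Discreteness and moments.** It is known that analyticity can force optimizers over measures to be discrete (Bilyk et al., 2021). Polyanskiy and Wu (2020) make this quantitative for one-dimensional mixture likelihoods, and their work suggested the mechanism studied here. Theorem 3.1 concerns arbitrary laws in every dimension, which is what permits a statement about time. Lemma B.2 uses the moment comparison method of Kong and Valiant (2017). The rate $\log\log n/\log n$ also occurs in Gaussian deconvolution (Wu and Yang, 2020). There it is a statistical limit, whereas here the input is polynomially accurate.

**Restoring constraints.** Westling et al. (2020) give conditions under which isotonic correction of an estimator is asymptotically negligible. Theorem 4.1 exhibits the opposite behaviour for Gaussian MMD projection. The threshold $\Lambda(D)\asymp n/\log n$ in its proof is the stability threshold of Cohen et al. (2013) for least squares. The interpolation inequality (11) is a signed variant of one in Hertrich et al. (2024).

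## Appendix B Proofs for a Fixed Signed Target

Constants $c,C$ may change from line to line. Put $s(z)=|z|^2/2$.

### B.1 Preliminaries

The functions $e_\alpha=z^\alpha e^{-s}/\sqrt{\alpha!}$ form an orthonormal basis of $\mathcal H$ (Steinwart et al., 2006). With $b_\alpha=\int z^\alpha e^{-s}d\sigma$,
$$e^{s(z)}\mu_\sigma(z)=\sum_\alpha\frac{b_\alpha z^\alpha}{\alpha!},\qquad\|\mu_\sigma\|_{\mathcal H}^2=\sum_\alpha\frac{b_\alpha^2}{\alpha!}.\tag{5}$$

We have $\|\partial^\alpha\varphi(0)\|_{\mathcal H}^2=\prod_i(2\alpha_i-1)!!\le2^{|\alpha|}\alpha!$ and $\alpha!\ge|\alpha|!/d^{|\alpha|}$. The Taylor coefficients of $f\in\mathcal H$ at zero are therefore bounded by $\|f\|_{\mathcal H}(2d)^{|\alpha|/2}/\sqrt{|\alpha|!}$. Summing the tail, its Taylor polynomial $T_Df$ of degree $D\ge1$ satisfies
$$\sup_{B_{L+1}}\bigl(|f-T_Df|+|\nabla f-\nabla T_Df|\bigr)\le C^D\|f\|_{\mathcal H}/\sqrt{D!}.\tag{6}$$

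Stirling's formula gives, for each fixed $C$ and all $j\ge1$,
$$\varepsilon\ge C^{-j}/j!\ \Rightarrow\ N(\varepsilon)\le C'j,\qquad\varepsilon\le C^j/\sqrt{j!}\ \Rightarrow\ N(\varepsilon)\ge c'j.\tag{7}$$

We use three classical facts about polynomials $p$ of degree at most $D\ge1$.

- **(P1)** If $S\subset B_L$ has volume at least $1/(4L)$, then $\sup_{B_{4L}}|p|\le C^D\sup_S|p|$ (Brudnyi and Ganzburg, 1973). Also, $\sup_{B_{4L}}|p|$ and the sum of the absolute coefficients of $p$ agree within a factor $C^D$.
- **(P2)** If $p\not\equiv0$ and $0<\rho\le1/D$, the points of $B_L$ within distance $\rho$ of $\{p=0\}$ have volume at most $CD\rho$ (Wongkew, 1993).
- **(P3)** A Lipschitz function $g$ can be approximated on $B_{4L}$ by such a polynomial within $C\operatorname{Lip}(g)/D$ (Jackson's theorem). For $|z|\ge4L$, every such polynomial satisfies $|p(z)|\le(|z|/2L)^D\sup_{B_{4L}}|p|$ (Chebyshev's growth bound).

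### B.2 The gradient inequality

The main step shows that a witness which is flat at one point is small in $\mathcal H$. Positivity of $Q$ is what controls its distant mass.

**Lemma B.1 (Flat witnesses are small).** Let $t_\alpha$ be the Taylor coefficients of $f_Q$ at zero. There is a constant $C_1$ such that, for every $\ell\ge1$,
$$\max_{1\le|\alpha|\le2\ell}|t_\alpha|\le(\ell!)^{-2}\quad\Longrightarrow\quad\varepsilon(Q)\le C_1^\ell/\ell!.$$

*Proof.* Put $\sigma=Q-\nu$. Let $\zeta$ denote a bound of the form $C^\ell/\ell!$, with $C$ changing between occurrences.

Let $U$ be standard Gaussian and $\gamma_\alpha=\mathbb EU^\alpha$. Then $0\le\gamma_\alpha\le\sqrt{\alpha!}$, and $e^s=\sum\gamma_\alpha z^\alpha/\alpha!$ has coefficient sum $e^{d/2}$. Comparing coefficients in $e^s(f_Q-t_0)$ and using (5) gives
$$|b_\alpha-t_0\gamma_\alpha|\le e^{d/2}\alpha!/(\ell!)^2,\qquad|\alpha|\le2\ell.\tag{8}$$

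Define
$$\psi_j=\frac{e^{-s}s^j}{j!}=2^{-j}\sum_{|\beta|=j}\frac{z^{2\beta}e^{-s}}{\beta!},\qquad u_j=\frac{\mathbb E\,s(U)^j}{j!}=\prod_{i=1}^j\frac{d/2+i-1}{i}.$$
Then $2^{-j}\le u_j\le d^j$. Since $(2\beta)!/\beta!\le4^jj!$ for $|\beta|=j$, (8) implies
$$\Bigl|\int\psi_j\,d\sigma-t_0u_j\Bigr|\le\zeta,\qquad0\le j\le\ell.\tag{9}$$

Let $\theta=1-\sum_{j<\ell}\psi_j=\Pr\{\mathrm{Poisson}(s)\ge\ell\}$. Then $0\le\psi_\ell\le\theta\le s^\ell/\ell!$, so $\int\theta\,d|\nu|\le\zeta$. Because $Q\ge0$, (9) with $j=\ell$ gives $t_0\ge-\zeta$. Summing (9) over $j<\ell$ and using $\sigma(\mathbb R^d)\le0$ gives
$$\int\theta\,dQ+t_0\sum_{j<\ell}u_j\le\zeta.$$
Together these inequalities yield $|t_0|\le\zeta$ and $\int\theta\,dQ\le\zeta$.

Let $\Pi$ be the projection onto $\operatorname{span}\{e_\alpha:|\alpha|<2\ell\}$. For these indices, (8) and $\sqrt{(2\ell)!}\le2^\ell\ell!$ give $|b_\alpha|/\sqrt{\alpha!}\le\zeta$. Hence $\|\Pi f_Q\|_{\mathcal H}\le\zeta$. For the complement,
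$$\|(I-\Pi)\varphi(z)\|_{\mathcal H}=\Pr\{\mathrm{Poisson}(2s)\ge2\ell\}^{1/2}\le\min\Bigl\{1,\frac{(2s)^\ell}{\ell!}\Bigr\}\le(2e)^\ell\theta(z).$$
The last step uses $\theta\ge e^{-\ell}\min(s,\ell)^\ell/\ell!$, which follows from $\theta\ge\psi_\ell$ and the monotonicity of $\theta$ in $s$. Integrating against $Q+|\nu|$ gives $\|(I-\Pi)f_Q\|_{\mathcal H}\le\zeta$. ∎

*Proof of Theorem 3.1.* Let $\ell$ be the least integer $\ell\ge\ell_0$ with $C_1^\ell/\ell!<\varepsilon$, where the constant $\ell_0$ is chosen below. By Lemma B.1, there is a coordinate $i$ such that $p=\partial_iT_{6\ell}f_Q$ has a coefficient of size at least $(\ell!)^{-2}$.

By (P1), there is $\eta=C^{-\ell}(\ell!)^{-2}$ such that $\{z\in B_L:|p|\le2\eta\}$ has volume less than $1/(4L)$. In particular $p^2-4\eta^2\not\equiv0$, since $B_L$ has volume at least $1/L$. By (6) and $\varepsilon\le1+L$,
$$\sup_{B_{L+1}}|\partial_if_Q-p|\le C^\ell(\ell!)^{-3}\le\eta,$$
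provided $\ell_0$ is large enough. Fix such an $\ell_0$. Minimality of $\ell$ now gives $\varepsilon\le C^\ell/\ell!$, and (7) gives $\ell\le CN(\varepsilon)$.

By (P2), for $\rho=c/\ell\le1$ the points of $B_L$ within distance $\rho$ of $\{p^2=4\eta^2\}$ have volume at most $1/(4L)$. Remove these points and the set $\{|p|\le2\eta\}$ from $B_L$, and call the remainder $S$. The density bound gives $Q^\pi(S)\ge1/2$. By continuity, $|p|>2\eta$ on the $\rho$-neighbourhood $S^\rho$ of $S$. Hence $|\nabla f_Q|\ge\eta$ on $S^\rho$.

Choose $c_0$ so that $c_0\,\omega(\varepsilon)\le\rho/4$. Testing against $(\rho-\operatorname{dist}(\cdot,S))_+$ gives
$$\rho\,Q(S^\rho)\ge\rho/2-\|Q-Q^\pi\|_{\rm BL}\ge\rho/4.$$
Therefore $\mathcal I(Q)\ge\eta^2/4\ge C^{-\ell}\varepsilon^4$, and $\ell\le CN(\varepsilon)$ completes the proof. ∎

### B.3 Stationary laws

Fix a $1$-Lipschitz cutoff $\chi:\mathbb R^d\to[0,1]$ that equals one on $B_L$ and vanishes outside $B_{2L}$. Suppose $|\int g\chi\,d(Q-\nu)|\le\delta$ for every $g$ in the bounded-Lipschitz unit ball. Taking $g=1$ and using $\nu(\mathbb R^d)\ge1$ gives $\int(1-\chi)\,dQ\le\delta$. Hence $\|Q-\nu\|_{\rm BL}\le2\delta$. We call this the *cutoff argument*.

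**Lemma B.2 (Upper bound).** Every probability law satisfies $\|Q-\nu\|_{\rm BL}\le C\omega(\varepsilon(Q))$.

*Proof.* If $\varepsilon=0$, then $Q=\nu$. Otherwise put $\ell=\lfloor(N(\varepsilon)-1)/2\rfloor$. We may assume $\ell\ge1$, so that $\varepsilon<1/(2\ell)!$.

For $\sigma=Q-\nu$, (5) gives $|b_\alpha|\le1/\ell!$ when $|\alpha|\le2\ell$. By (P1), every polynomial of degree at most $2\ell$ then satisfies
$$\Bigl|\int pe^{-s}\,d\sigma\Bigr|\le\frac{C^\ell}{\ell!}\sup_{B_{4L}}|p|.$$
Applying this to $v=(|z|/2L)^{2\ell}e^{-s}$ gives $\int v\,d(Q+|\nu|)\le2L4^{-\ell}+C^\ell/\ell!\le C/\ell$.

Given $g$ in the unit ball, use (P3) to approximate $g\chi e^s$ by a polynomial $p$ of degree at most $\ell$. The two parts of (P3) give $|g\chi-pe^{-s}|\le C/\ell+Cv$ on all of $\mathbb R^d$. Hence $|\int g\chi\,d\sigma|\le C/\ell$, and the cutoff argument applies. ∎

*Proof of Theorem 3.2.* Let $Q$ be stationary. Theorem 3.1 gives $\|Q-Q^\pi\|_{\rm BL}\ge c_0\,\omega(\varepsilon(Q))$. Combined with Lemma B.2, this also gives
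$$\|\nu-Q^\pi\|_{\rm BL}\le\|Q-Q^\pi\|_{\rm BL}+C\omega(\varepsilon(Q))\le C\|Q-Q^\pi\|_{\rm BL}.$$
This proves the lower bound. The upper bound follows from Lemma B.2 and the triangle inequality. If $\varepsilon(Q)>0$, the support of $Q$ avoids the set $S^\rho$ constructed above, because $\nabla f_Q$ vanishes on the support. This proves the distance statement.

Sub-probability measures are vaguely compact and $\mathcal H\subset C_0(\mathbb R^d)$, so $\varepsilon(\cdot)$ is lower semicontinuous and has a minimizer $Q^\star$ among them. It is unique by strict convexity of the squared norm and injectivity of the embedding.

If $Q^\star$ had mass below one, optimality against adding a point mass would give $f_{Q^\star}\ge0$ everywhere. This contradicts
$$\int f_{Q^\star}\,dz=(2\pi)^{d/2}(Q^\star-\nu)(\mathbb R^d)<0.$$
So $Q^\star$ is a probability law. Optimality along the segment toward $\delta_z$ gives $f_{Q^\star}(z)\ge\int f_{Q^\star}\,dQ^\star$ for every $z$. Thus $Q^\star$ is carried by minima of its witness and is stationary. ∎

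### B.4 Particle dynamics

*Proof of Theorem 3.3.* Write $f=f_{Q^{(r)}}$, $F_r=\|f\|_{\mathcal H}^2$ and $\mathcal I_r=\mathcal I(Q^{(r)})$. Let $g_j$ and $\tilde g_j$ be the gradients of $f$ at particle $j$ and at its perturbed location. The feature map is $1$-Lipschitz, and $\|\nabla^2f\|_{\rm op}\le\sqrt{3F_r}\le\sqrt3(1+L)$. Expanding the square gives
$$F_{r+1}\le F_r-\frac{2\tau}M\sum_jg_j\cdot\tilde g_j+\frac{(2L+3)\tau^2}M\sum_j|\tilde g_j|^2.$$
Now use $(2L+3)\tau\le1$ and $-2g\cdot\tilde g+|\tilde g|^2=-|g|^2+|g-\tilde g|^2$. With $\mathbb E_r$ denoting expectation given the current particles,
$$\mathbb E_rF_{r+1}\le F_r-\tau\mathcal I_r+3d\tau\beta_r^2F_r.\tag{10}$$

Convexity of $1/x$ gives $F_{r+1}^{-1}\ge F_r^{-1}-(F_{r+1}-F_r)/F_r^2$. Hence
$$\tau\mathcal I_r/F_r^2\le\mathbb E_rF_{r+1}^{-1}-F_r^{-1}+3d\tau\beta_r^2/F_r.$$
Summing and using $F_r\ge\Delta^2$,
$$\mathbb E\sum_{r<R}\frac{\mathcal I_r}{F_r^2}\le\frac1{\Delta^2}\Bigl(\frac1\tau+3d\sum_{r<R}\beta_r^2\Bigr).$$
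Each counted iterate satisfies the hypothesis of Theorem 3.1, since $\varepsilon(Q^{(r)})\ge\Delta$. It therefore contributes at least $C^{-N(\Delta)}$ to the sum on the left. ∎

## Appendix C Proofs of the Statistical Results

### C.1 Bounds on the feasibility gap

Let $(p_j)$ be an orthonormal basis in $L^2(Q^\pi)$ of the polynomials of degree at most $D$. Then $\Lambda(D)=\sup_K\sum_jp_j^2$. Put
$$q_D=\sum_jp_j\int p_j\,d(\nu-Q^\pi).$$

**Lemma C.1 (Gap bounds).** Under Assumption 2.1, and for $D\ge1$:

1. If $\nu(\mathbb R^d)\ge1+\delta$ with $0<\delta\le1/2$, then $\Delta\ge c\delta/\log^{d/2}(1/\delta)$.
2. Suppose a polynomial $p\ge0$ on $\mathbb R^d$ has degree at most $D$, $\sup_Kp\le1$, and $\int pe^{-s}d\nu\le-2^{-D}$. Then $\omega(\Delta)\ge c/D$.
3. If $\nu(\mathbb R^d)=1$ and $\sup_K|q_D|\le1$, then $\omega(\Delta)\le C/D$.

*Proof.* (1) Take $g=1-\theta$ from Lemma B.1. Its coefficient on $e_{2\beta}$, for $|\beta|<\ell$, is $2^{-|\beta|}\sqrt{(2\beta)!}/\beta!\le1$. Thus $\|g\|_{\mathcal H}^2\le\ell^d$. Since $g\le1$, every $Q$ satisfies $\int g\,d(\nu-Q)\ge\delta-C^\ell/\ell!$. This is at least $\delta/2$ for $\ell=\lceil C'\log(1/\delta)\rceil$.

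(2) The set $K$ has volume at least $1/L$, so (P1) gives $\|pe^{-s}\|_{\mathcal H}\le C^D\sqrt{D!}$. Every $Q$ satisfies $\int pe^{-s}d(Q-\nu)\ge2^{-D}$. Hence $\Delta\ge C^{-D}/\sqrt{D!}$, and (7) applies.

(3) The measure $(1+q_D)Q^\pi$ is a probability law with the same moments as $\nu$ through degree $D$. By (6), its residual is at most $C^D/\sqrt{D!}$. Apply (7). ∎

### C.2 Proof of Theorem 4.1

**Accuracy of the estimate.** For deterministic $G$, the summands $\Gamma_i$ in (3) are i.i.d. signed measures with mean $Q^\pi$ and total variation at most $L$. This gives the first bound in (4).

For the second we use dyadic approximation (Dudley, 1969). Let $\mathcal C_j$ partition $[-L,L]^d$ into $2^{jd}$ equal cubes. For $\sigma=\nu_n-Q^\pi$,
$$\|\sigma\|_{\rm BL}\le C2^{-J}+C\sum_{j=0}^J2^{-j}\sum_{V\in\mathcal C_j}|\sigma(V)|.$$
By Cauchy–Schwarz, the inner sum has expectation at most $L2^{jd/2}/\sqrt n$. Choosing $2^J\asymp n^{1/\max(d,2)}$ gives the claim.

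Write $P_n$ for the sample average. The ridge target differs from the target with $G=0$ by at most $\sum_x|P_n[(1-w)\mathbf 1\{X=x\}]|=O_p(n^{-1/2})$ in total variation, so (4) holds for it too. By Theorem 3.2, it remains to bound $\omega(\Delta)$.

**Case (a).** For $G=0$, the excess mass is $\bar w-1$. For the ridge target,
$$\nu_n(\mathbb R^d)-1=\lambda_n\sum_x\frac{P_n[(w-1)\mathbf 1\{X=x\}]}{n_x/n+\lambda_n}.$$
Multiplied by $\sqrt n$ and $\sqrt n/\lambda_n$ respectively, these converge to centred normal laws. The variances are positive because $\operatorname{Var}(w\mid X)\ge e_0$.

With probability tending to $1/2$, the excess is therefore at least $n^{-1/2}/\log n$, respectively $\lambda_nn^{-1/2}/\log n$. Lemma C.1(1) then bounds $\Delta$ below by a negative power of $n$, and by $n^{-1/2-o(1)}$ when $G=0$. By (4), $\Delta\le n^{-1/2}\log n$ with probability tending to one. On the intersection of these events, $\omega(\Delta)\asymp\log\log n/\log n$.

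**Case (b).** Outside $K$, we have $\nu_n=\lambda_n(1-\bar w)G_1$. Choose a compact set $V$ disjoint from $K$ with $G_1(V)>0$. By Stone–Weierstrass, there is a fixed polynomial $p$ with $|p|\le1/2$ on $K$ and $p\ge1$ on $V$. The event $\bar w\ge1+1/n$ has probability tending to $1/2$. On it,
$$\int p^{2\ell}e^{-s}\,d\nu_n\le L4^{-\ell}-cn^{-a-1}\le-4^{-\ell}$$
for $\ell=\lceil C\log n\rceil$. Lemma C.1(2), applied to $p^{2\ell}$, gives $\omega(\Delta)\ge c/\log n$.

Conversely, $\{|p_j|\le2\}$ has $Q^\pi$-probability at least $3/4$, so (P1) gives $\sup_{B_L}|p_j|\le C^D$. Hence $\mathbb E\sup_K|q_D|\le C^D/\sqrt n$. This tends to zero for $D=\lfloor c\log n\rfloor$ with $c$ small. By Lemma C.1(3), $\omega(\Delta)\le C/\log n$ with probability tending to one.

**Case (c), lower bound.** Set $\ell=\lceil3\log n\rceil$, so that $4^{-\ell}\le n^{-4}$. Take $D\asymp(n\log n)^{1/\kappa}$ with $\Lambda(D)\ge n\log n$. There is a deterministic polynomial $p$ of degree at most $D$ such that
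$$\sup_K|p|=1,\qquad\int p^2\,dQ^\pi\le\frac1{n\log n}.$$
Since $\Pr(A=1,Z\in\cdot)\le Q^\pi$, every treated outcome satisfies $|p(Z_i)|\le1/2$ with probability at least $1-4/\log n$.

Put $g=p^{2\ell}e^{-s}$. Applying the definition of $\Lambda$ to $p^\ell$ gives, for large $n$,
$$\bar g:=\int g\,dQ^\pi\ge e^{-L^2/2}/\Lambda(\ell D)\ge n^{-2}.$$
The variables $W_i=(1-w_i)\bar g^{-1}\int g\,dG_0(\cdot\mid X_i)$ are i.i.d., centred and bounded by $L/e_0$. By Jensen's inequality their variance is at least $e_0$. The Berry–Esseen theorem gives $\Pr(P_nW\le-1/n)\to1/2$. When both events occur and $n$ is large,
$$\int g\,d\nu_n\le4^{-\ell}/e_0-n^{-3}\le-4^{-\ell}.$$
Lemma C.1(2), with degree $2\ell D$, gives $\omega(\Delta)\ge cn^{-1/\kappa}(\log n)^{-1-1/\kappa}$.

**Case (c), upper bound.** Keep $\ell$ and now take $D=\lfloor c(n/\log n)^{1/\kappa}\rfloor$. For $z\in K$, put $h_z=\sum_jp_j(z)p_j$. Then $\sup_K|h_z|\le\Lambda(D)$ and $\int h_z^2\,dQ^\pi\le\Lambda(D)$.

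The value $q_D(z)$ is the centred average of the variables $\int h_z\,d\Gamma_i$. These are bounded by $L\Lambda(D)$. Their variance is at most $3L\Lambda(D)$, by Cauchy–Schwarz and $\mathbb E|\Gamma_i|\le3Q^\pi$. Bernstein's inequality gives
$$\bigl(\mathbb E\,q_D(z)^{2\ell}\bigr)^{1/(2\ell)}\le C\Bigl(\sqrt{\ell\Lambda(D)/n}+\ell\Lambda(D)/n\Bigr)\le\frac12$$
when $c$ is small. Since $\sup_Kq_D^{2\ell}\le\Lambda(\ell D)\int q_D^{2\ell}\,dQ^\pi$,
$$\Pr\bigl(\sup_K|q_D|>1\bigr)\le\Lambda(\ell D)4^{-\ell}\to0.$$
Lemma C.1(3) gives $\omega(\Delta)\le C(\log n/n)^{1/\kappa}$ with probability tending to one. The stated bounds follow from (2), (4) and $\kappa\ge d+1\ge2$. ∎

### C.3 Proof of Corollary 4.2

Without noise, (10) gives $\tau\sum_r\mathcal I_r\le F_0$. Therefore
$$\|Q^{(r)}-Q^{(0)}\|_{\rm BL}\le\tau\sum_{j<r}\sqrt{\mathcal I_j}\le\sqrt{\tau rF_0}.$$
The proof of (4) also applies to the initial empirical law. It gives $F_0=O_p(1/n)$ and $\|Q^{(0)}-Q^\pi\|_{\rm BL}=O_p(\rho_n)$, which proves part 1. Case (a) above shows that $\Delta=n^{-1/2+o(1)}$ on $E_n$, so part 2 follows from Theorem 3.3. ∎

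### C.4 Proof of Proposition 4.3

**A nearby probability law.** On the event $\bar w>0$, write $\nu_n=\bar w\widehat P+\xi Q^\pi$, where
$$\widehat P=\frac{\sum_iw_i\delta_{Z_i}}{\sum_iw_i},\qquad\xi(z)=P_n[(1-w)g_0(z\mid X)].$$
By (4) with $G=0$, we have $W_1(\widehat P,Q^\pi)=O_p(\rho_n)$.

Let $t_n=C\sqrt{\log n/n}$ and $\xi'=\xi\mathbf 1\{|\xi|\le t_n\}$. For large $C$, Hoeffding's inequality and Fubini's theorem give $\int|\xi-\xi'|\,dQ^\pi=O_p(n^{-2})$. Given the data, let $(Y,\widehat Y)$ be an optimal coupling of $Q^\pi$ and $\widehat P$, and define
$$Q'(V)=\mathbb E\bigl[\{1-\mathbb E\xi'(Y)+\xi'(Y)\}\mathbf 1\{\widehat Y\in V\}\bigr].$$
This is a probability law once $2t_n\le1$.

Since $\int\xi\,dQ^\pi=1-\bar w$, the measure $\sigma=Q'-\nu_n$ acts on a test function $g$ as $\mathbb E[\xi'(Y)\{g(\widehat Y)-g(Y)\}]$, up to a remainder of total variation $O_p(n^{-2})$. As $\sigma$ is supported in $B_L$,
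$$\mathcal E(\sigma)\le C\,|\sigma|(\mathbb R^d)\,\|\sigma\|_{\rm BL}=O_p(t_n^2\rho_n)=O_p(\rho_n^{d+1}).$$
The same bound therefore holds for $\mathcal E(\widetilde Q_n-\nu_n)$.

**Interpolation.** Now let $\sigma=\widetilde Q_n-\nu_n$. We have $\mathcal E(\sigma)=c_d\int|\hat\sigma(u)|^2|u|^{-d-1}du$ (Székely and Rizzo, 2013).

For $g$ in the bounded-Lipschitz unit ball, $g\chi$ has Lipschitz constant at most $2$ and $\|\nabla(g\chi)\|_{L^2}\le C$. Convolve it at scale $t$ with a Schwartz function of integral one whose Fourier transform is supported in the unit ball. This changes it uniformly by at most $Ct$. Cauchy–Schwarz on the frequencies $|u|\le1/t$ then gives
$$\Bigl|\int g\chi\,d\sigma\Bigr|\le Ct+Ct^{-(d-1)/2}\mathcal E(\sigma)^{1/2}.$$
Optimizing over $t$ and applying the cutoff argument yields
$$\|\sigma\|_{\rm BL}\le C\,\mathcal E(\sigma)^{1/(d+1)}.\tag{11}$$
Hence $\|\widetilde Q_n-\nu_n\|_{\rm BL}=O_p(\rho_n)$, and (4) completes the proof. ∎
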